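# Freezing and sampling for hypergraphs with a given adjacency matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call two $d$-uniform hypergraphs *twins* if every pair of vertices lies in the same number of hyperedges in both. We study the twins of the Erdős–Rényi hypergraph with fixed $d\ge3$ and hyperedge probability $p\le1/2$, and prove that they freeze at $p=n^{-(d-1)/2}$. Polynomially above this density, almost every hyperedge can be removed by a bounded exchange that preserves the adjacency matrix. Polynomially below it, almost every hyperedge survives every sequence of such exchanges of size at most a small power of $n$. The proof rests on a sharp extremal bound: a minimal exchange of $m$ hyperedges covers at most $(d-1)m/2+2$ vertices. For $d\ge5$ we also give a polynomial-time algorithm that, from $p$ and the adjacency matrix of the random hypergraph, samples an asymptotically uniform twin whenever $p\ge n^{-(d-1)/2+\varepsilon}$. The algorithm works for $d=4$ when $p\ge n^{-1+\varepsilon}$, and for $d=3$ when $p\ge n^{-c}$ for a small constant $c>0$.

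## 1 Introduction

The adjacency matrix $A(H)$ of a $d$-uniform hypergraph $H$ on $[n]$ records, for each pair of vertices, how many hyperedges contain it. Alaluusua and Vinay Kumar [2] showed that this summary suffices to detect and recover a planted clique at the $\sqrt n$ scale. They also exhibited two hypergraphs with the same matrix, and asked how much is lost in the projection.

For the Erdős–Rényi hypergraph $H\sim\mathrm{ER}(n,d,p)$, the loss is described by a set. Given $A(H)=a$, the hypergraph is uniformly distributed on the *fibre*
$$\mathcal F(a)=\{H':A(H')=a\}.$$
The fibre is thus the posterior of $H$. It is also the natural null model for asking whether a hypergraph has structure beyond its pair counts. We call its members *twins*.

**Definition 1.1.** A *trade* of size $m\ge1$ is a pair $T=(T^-,T^+)$ of disjoint families of $m$ $d$-sets with $A(T^-)=A(T^+)$. It is *minimal* if no proper pair of subfamilies is a trade. If $T^-\subset H$ and $T^+\cap H=\emptyset$, replacing $T^-$ by $T^+$ is a *move* of size $m$.

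The difference of two twins is a disjoint union of minimal trades.

**Example 1.2 (Two-hub trades).** Let $\Gamma$ be a connected $(d-1)$-regular bipartite simple graph with parts $X_1,X_2$. Take as vertices the edges of $\Gamma$ and two hubs $u,w$. Let $L_x$ be the set of edges at the node $x$. Put
$$T^-=\{L_x+u:x\in X_1\}\cup\{L_x+w:x\in X_2\},$$
and obtain $T^+$ by exchanging $u$ and $w$. This is a trade of size $m=|X_1|+|X_2|$ on $(d-1)m/2+2$ vertices.

We consider two problems.

- **Local moves.** At which densities can the fibre be explored by small moves?
- **Sampling.** Given only $A(H)$ and $p$, can a uniform twin be generated in polynomial time?

Section 2 reviews earlier work, Section 3 states the results, and Section 4 explains the ideas and limitations. The proofs are in Section 5. Appendix A states the tools that we quote.

### 1.1 Our contributions

Throughout, $d$ is fixed and $p\le 1/2$. Larger $p$ reduces to this case by complementation.

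- **Minimal trades.** For every $d\ge3$, no minimal trade covers more vertices than the count in Example 1.2.
- **Freezing.** For every $d\ge3$, the threshold for local moves is $p=n^{-(d-1)/2+o(1)}$.
- **Sampling.** For $d\ge5$, an asymptotically uniform twin of a random hypergraph can be sampled in polynomial time at all densities polynomially above this threshold. For $d=3,4$ we cover smaller ranges, which include constant $p$.

**Notation.** Let $\mathcal P$ be the set of pairs in $[n]$. Put $D=\binom d2$, $N=\binom{n-2}{d-2}$ and $\mu=pN$. For a $d$-set $e$, let $b_e\in\mathbb Z^{\mathcal P}$ be the indicator of its pairs, so that $A(H)=\sum_{e\in H}b_e$. Let $\Lambda$ be the lattice generated by the $b_e$, and let $Q=N^{-1}\sum_e b_eb_e^\top$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum. Implicit constants depend only on $d$ and $\varepsilon$. *Negligible* means $n^{-\omega(1)}$, and *w.h.p.* means with probability $1-o(1)$.

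## 2 Related work

Bresler, Guo and Polyanskiy [6] studied the recovery of a random hypergraph from its projection. With Yao [7], they proved that recovery from the adjacency matrix has an all-or-nothing transition at $p=n^{-d(d-1)/(d+1)}$. We work above that density, where the posterior is spread out. LaRock and Lambiotte [16] introduced the term *twins* and an exhaustive search for them, with an exponential worst-case bound. In the worst case even deciding whether a fibre is nonempty is NP-complete [14]. We know of no earlier polynomial-time sampler for the fibre at densities where recovery is impossible.

Sampling a fibre by local moves goes back to Diaconis and Sturmfels [10]. The case $d=3$ of our extremal bound is the classical Euler characteristic bound for trades; see [8]. Freezing is familiar from random constraint satisfaction [19] and the binary perceptron [20].

Several ideas in the sampler are borrowed.

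- Our gadgets are absorbers in the sense of design theory [9, 15], where they are used to construct a single decomposition.
- Using hidden short vectors to sample an exact preimage is the idea of lattice trapdoors [1, 11].
- Sequential sampling from approximate marginals appears in [4], and our recursion is a discrete form of the Polchinski flow [3].
- Comparing laws by planting one structure at a time is used in [5].

## 3 Main results

### 3.1 Minimal trades

**Theorem 3.1.** Let $d\ge3$. A minimal trade of size $m$ covers at most $(d-1)m/2+2$ vertices. The trades of Example 1.2 are minimal and attain this bound.

### 3.2 Freezing

**Theorem 3.2.** Fix $d\ge3$ and $0<\varepsilon\le1$, and let $H\sim\mathrm{ER}(n,d,p)$.

(a) If $n^{-(d-1)/2+\varepsilon}\le p\le1/2$, then w.h.p. each hyperedge of $H$, apart from an $o(1)$ fraction, can be removed by a single move of size $O(1)$.

(b) If $p\le n^{-(d-1)/2-\varepsilon}$, then w.h.p. all but at most $n^{d-\varepsilon/2}p$ hyperedges of $H$ belong to every twin reachable from $H$ by a sequence of moves of size at most $n^{\varepsilon/(4d)}$.

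(c) If in (b) also $p\ge n^{-d(d-1)/(d+1)+\varepsilon}$, then w.h.p. the reachable twins form a fraction $n^{-\Omega(|H|)}$ of the fibre.

In the range of (c), a Markov chain on the fibre with moves of this size therefore never mixes, even when started at $H$.

### 3.3 Sampling

**Theorem 3.3.** Fix $d\ge3$ and $0<\varepsilon\le1$. Suppose that $p\le1/2$ and
$$
p\ge\begin{cases} n^{-(d-1)/2+\varepsilon},& d\ge5,\\ n^{-1+\varepsilon},& d=4,\\ n^{-c},& d=3,\end{cases}
$$
where $c>0$ is an absolute constant. There is a randomized polynomial-time algorithm that, given $p$ and $a$, returns a member of $\mathcal F(a)$ or reports failure. For $H\sim\mathrm{ER}(n,d,p)$, the total variation distance between its output on $A(H)$ and the uniform law on $\mathcal F(A(H))$ tends to zero in probability.

## 4 Discussion

### 4.1 Proof strategy

Theorem 3.1 is proved by induction. If hyperedges on opposite sides differ in a single vertex, we merge the two vertices involved. Otherwise Whitney's line graph theorem describes the vertices of degree two, and a charging argument finishes the proof. Freezing follows because the theorem leaves no minimal trades of intermediate size.

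The sampler has two stages. First it reveals hyperedges one at a time, keeping the unexplained part of the matrix at its natural scale. Bounded-degree polynomials approximate the conditional probabilities to high precision. This stage leaves a small residual in every entry.

The second stage absorbs the residual exactly, using gadgets that can each change the matrix by one vector $b_e$. For $d\ge4$ we plant the gadgets, and show that the planting cannot be detected. For $d=3$ we use gadgets that occur naturally.

### 4.2 Limitations and outlook

For $d=3,4$ the sampler does not reach the freezing threshold. Its running time has a large exponent, depending on $d$ and $\varepsilon$, and its guarantee is for typical matrices. Theorem 3.2 excludes local chains only. Whether any polynomial-time algorithm can sample in the range of Theorem 3.2(c) remains open.

## 5 Proofs

### 5.1 Proof of Theorem 3.1

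In Example 1.2, each pair is covered at most once on each side. A subtrade containing $L_x+u$ must therefore contain, on the opposite side, $L_x+w$ and $L_y+u$ for every neighbour $y$ of $x$. The same holds with the hubs exchanged. Connectedness gives minimality.

Let $d=3$, and let $X,Y$ be the $m\times v$ incidence matrices of the two sides. Since $X^\top X=Y^\top Y$, a function in $\ker X$ sums to zero on all $2m$ triples. By minimality these triples are connected through shared pairs, so the function is determined by two values. Hence $v\le m+2$.

For $d\ge4$ we prove a stronger statement. In this subsection a hyperedge is a vector $e\in\mathbb Z_{\ge0}^V$ with coordinate sum $d$, having $e(x)$ *incidences* at $x$. Set $b_e(xy)=e(x)e(y)$ for $x\ne y$, and $b_e(xx)=\binom{e(x)}2$. We say $e$ has a *loop* if some $e(x)\ge2$.

A trade is now a pair of lists of hyperedges with the same sum $\sum b_e$. The entries of $b_e$ at $x$, with loops counted twice, sum to $(d-1)e(x)$. Hence each vertex has the same degree on both sides, and
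$$\sum_{e\in T^-}e(x)\,e=\sum_{f\in T^+}f(x)\,f .\tag{5.1}$$
For a trade of size $m$ on $v$ vertices, put $\gamma=(d-1)m+4-2v$.

**Proposition 5.1.** Let $d\ge4$, and let $T$ be minimal with $m\ge2$. Then $\gamma\ge0$, and $\gamma\ge2$ if $T$ has a loop.

We use induction on $m$. No hyperedge occurs on both sides, so by (5.1) every degree is at least two. Call vertices of degree two *light*, and the others *heavy*. A light vertex lies once in each of two hyperedges on each side, and these satisfy
$$e+e'=f+f'.\tag{5.2}$$
Give each incidence at $x$ the *charge* $1-2/\deg x$, which is at least $1/3$ if $x$ is heavy. The total charge of $T^-$ is $m-4+\gamma$.

Call $(e,f)\in T^-\times T^+$ *close* if $e-f=u-w$ for some vertices $u,w$. In (5.2), the positive parts of $e-f$ and $e-f'$ are nonzero. Their sum is at most $e$ and avoids the light vertex. Therefore:

$(*)$ If $d=4$, a hyperedge containing a light vertex belongs to a close pair.

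#### 5.1.1 There is a close pair

Let its difference be $u-w$, and merge $u,w$ into one vertex $*$. Remove a maximal family of disjoint pairs $(e,f)\in T^-\times T^+$ that become equal, including the given pair. Each removed pair has $e-f=t(u-w)$ for some $t\neq0$.

After merging, the remainder splits into minimal trades, each of size at least two and less than $m$. By minimality of $T$, each contains $*$. Group them into *clusters*, the connected components under sharing a vertex other than $*$.

Gluing along two vertices does not decrease the sum of the values $\gamma$. By induction, cluster $i$ has $\gamma_i\ge0$, and $\gamma_i\ge2$ if it is *looped*, meaning that it has a loop after merging. Return any removed pair consisting of $(d-1)u+y$ and $(d-1)w+y$, with $y$ in a cluster, to that cluster. This raises $\gamma_i$ by $d-1$, so both assertions persist.

Count incidences on the minus side of the pairs that remain removed. Let $\beta_i$ be the number at vertices of cluster $i$ other than $*$. Let $\iota_j\ge1$ be the number that pair $j$ has at $u,w$, and put $S=\sum_j(\iota_j-1)$. Counting vertices gives
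$$\gamma=\sum_i(\gamma_i+\beta_i-2)+S+\sum_{y}(\deg y-2),\tag{5.3}$$
where $y$ ranges over the vertices outside $\{u,w\}$ that lie in no cluster.

Before merging, the difference between the two sides of a cluster or a removed pair has the form $\sum_{y\in V}c_y(uy-wy)$. The degree at $u$ shows that
$$\textstyle\sum_yc_y\equiv0\pmod{d-1}.\tag{5.4}$$
The vectors $c$ of all clusters and removed pairs sum to zero. By minimality, $c\ne0$ for every nonempty union of clusters. For a removed pair, $c_y=t\,e(y)$ when $y\ne u,w$.

An unlooped cluster has $c_u=c_w=0$. Its vector must be cancelled by removed pairs, so $\beta_i\ge1$. If $\beta_i=1$, then (5.4) forces $|t|=d-1$, and such pairs were returned. Thus $\beta_i\ge2$. Every term of (5.3) is now nonnegative, and $\gamma\ge0$.

Suppose that $T$ has a loop. Let $\beta$ be the sum of $\beta_i$ over looped clusters, so that $\gamma\ge\beta+S$. We may assume $S\le1$.

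- If $S=1$, one removed pair has $\iota_j=2$, and its $c_u+c_w$ is $\pm1$ or $\pm2$. Only looped clusters can cancel this. Applying (5.4) to their union gives $\beta\ge1$, so $\gamma\ge2$.
- If $S=0$ and there is a looped cluster, the union of the looped clusters has $c\neq0$ and $c_u=c_w=0$. All $t$ equal $\pm1$, so (5.4) gives $\beta\ge2$.
- Otherwise the loop is at a vertex $y\ne u,w$ of a removed pair. If $y$ is in no cluster, cancellation of $c_y$ gives $\deg y\ge4$. If $y$ is in cluster $i$, then (5.4) gives $\beta_i\ge3$, with equality only for $d=4$.

So $\gamma\ge2$, with one possible exception. In it $d=4$, $\gamma=1$, $S=0$, a cluster exists, and exactly one hyperedge on each side has a loop. These two hyperedges form a removed pair.

In the exceptional case every close pair has difference $\pm(u-w)$, since otherwise we could repeat the argument with that pair. No unremoved $e\in T^-$ contains a light vertex. Indeed, by $(*)$ and maximality, such an $e$ would be close to a removed $f$ that is paired with a second copy of $e$. Then (5.2) would give a hyperedge $2e-f$ with a negative coordinate.

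Each unremoved hyperedge thus has charge at least $4/3$, and there are at least two of them. If $k$ pairs were removed, their incidences at $u,w$ carry charge at least $k-4$. The loop carries at least $2/3$. Hence $\gamma\ge4/3$, a contradiction.

#### 5.1.2 There is no close pair

Now $\|e-f\|_1\ge4$ for all $e\in T^-$ and $f\in T^+$. If $d=4$, all vertices are heavy by $(*)$, and $\gamma\ge4$. Let $d\ge5$.

On each side, form the multigraph whose nodes are the hyperedges and whose edges are the light vertices. Two edges share the same number of nodes on both sides. So every nontrivial component $K$ on the minus side has a partner $K'$ on the plus side with the same edges. An isolated node has charge at least $d/3$. It suffices to show that each $K$ has charge at least $|K|$, or else to prove the proposition directly.

*Three edges form a triangle on one side and a star on the other.* Call the triangle $e_1,e_2,e_3$, and let the star have centre $f_0$ and leaves $f_1,f_2,f_3$. Thus $e_i+e_j=f_0+f_k$ for $\{i,j,k\}=\{1,2,3\}$. Put $e_0=e_1+e_2+e_3-2f_0$. The eight vectors form a parallelepiped with $e_i+f_i=e_0+f_0$. Since $b_e$ is quadratic in $e$, we have $\sum_{i=0}^3b_{e_i}=\sum_{i=0}^3b_{f_i}$.

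Suppose $e_0\ge0$. If $m=4$, then $T$ is this parallelepiped, $\gamma=\sum_y(\deg y-2)\geq 0$, and $\deg y=2(e_0+f_0)(y)$. A loop gives a degree of at least four, as required. If $m>4$, replace the seven hyperedges by $e_0$ on the side of the star. The result is minimal and has size $m-3\ge2$. Only vertices of $f_0$ can disappear, so induction gives $\gamma\ge3(d-1)-2d\ge2$.

Suppose instead that $e_0(y)<0$ for some $y$. A light vertex that lies in one of the seven hyperedges but not in $f_0$ would lie in some $e_i,f_j,f_k$. By (5.2), $e_0=f_j+f_k-e_i$ would then be a hyperedge, which is impossible. A light vertex of $f_0$ lies in two of the $e_i$ and in one leaf. So the triangle and the star are whole components, and $(e_i-f_0)^+$ is supported on heavy vertices.

Moreover $1\le e_i(y)<f_0(y)$, since $e_i=f_j+f_k-e_0$ and $e_i-f_0=e_0-f_i$. Each $e_i$ therefore has at least three heavy incidences. The star has $d$ more heavy incidences than the triangle, hence at least $9+d$. Both components have enough charge.

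*No such three edges exist in $K$.* By Theorem A.1 there is an isomorphism $e\mapsto\bar e$ from $K$ to $K'$ that fixes every light vertex. By (5.2), $e-\bar e$ changes sign along each edge. Hence $K$ is bipartite, with $k_1$ nodes of the form $U+L$ and $k_2$ nodes of the form $W+L$. Its partner $K'$ is obtained by exchanging $U$ and $W$. Here $U,W$ are disjoint multisets of heavy vertices, of equal size at least two, and $L$ varies with the node.

Every node has charge at least one unless $|U|=2$ and some vertex of $U$ or $W$ has degree three. Say that $u\in U$ does. Then $k_1,k_2\le3$.

Let $\beta$ count the heavy incidences in all the $L$'s. The charge of $K$ is at least $(2|K|+\beta)/3$, so assume $\beta<|K|$. Let $\ell$ be the sum of the $L$'s in the first class minus their sum in the second. Light vertices cancel, so
$$\beta\ge\|\ell\|_1\ge|k_1-k_2|(d-2).$$
This excludes $\{k_1,k_2\}=\{1,2\}$ and $\{1,3\}$. If $k_1=k_2=1$, then $\ell$ is a difference of hyperedges on opposite sides, so $\beta\ge4$. Thus $k_1,k_2\ge2$.

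The vertex $u$ occurs once in $U$. It occurs in no $L$, because otherwise $k_1=k_2=2$ and only one side would have a loop at $u$. Now apply (5.1) at $u$.

- If $k_1=k_2=2$, then $\ell$ is the difference of the third hyperedges through $u$. So $\beta\ge4$, a contradiction.
- If $k_1=k_2=3$, then $\ell=0$, and $(K,K')$ is a trade of size six.
- If $\{k_1,k_2\}=\{2,3\}$, the remaining hyperedge through $u$ is $U+L_0$, where $L_0=\pm\ell$. If $W$ also has a vertex of degree three, then $W+L_0$ lies on the other side, and these two complete $(K,K')$ to a trade of size six. If it has none, the charge of $K$ is at least $\frac23k_1+k_2+1\ge|K|$.

Either trade of size six must be $T$. All its hyperedges have two heavy incidences, so its charge is at least four and $\gamma\ge2$. This proves Proposition 5.1 and Theorem 3.1. ∎

### 5.2 Proof of Theorem 3.2

Fix $\Gamma$ as in Example 1.2, with girth greater than $(d^2+6)/\varepsilon$, and a node $o\in X_1$. Call the edges of $\Gamma-o$ *inner*.

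**Observation 5.2.** A set $X$ of nodes other than $o$ meets at least $(d-1)(|X|-1)/2$ inner edges. If $|X|+1$ is less than the girth, it meets at least $(d-2)|X|$.

The first bound counts degrees. The second holds because $X\cup\{o\}$ spans a forest.

**(a)** Condition on $e\in H$. Count the copies of the two-hub trade that send $L_o+u$ to $e$ and are moves from $H$. If $s\ge1$ other hyperedges of $T^-$ cover $j$ vertices outside $e$, then Observation 5.2 gives $n^jp^s\ge n^\varepsilon$. In particular, the mean of the count tends to infinity.

Pairs of copies that share $j\ge1$ vertices outside $e$ and $s\geq0$ further present hyperedges contribute $O(n^{-j}p^{-s})$ times the squared mean to the variance. Shared absent hyperedges cost only a constant factor, since $p\le1/2$. Chebyshev's inequality shows that $e$ is removable with probability $1-o(1)$. Markov's inequality gives (a).

**(b)** The expected number of subhypergraphs with $m$ hyperedges on at most $(d-1)m/2+2$ vertices is at most
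$$n^{(d-1)m/2+2}(dm)^{dm}p^m.$$
For $m\le n^{\varepsilon/(3d)}$ this is at most $n^{2-\varepsilon m/2}$. Put $m_0=\lceil5/\varepsilon\rceil$. By Theorem 3.1, w.h.p. no minimal trade with $T^-\subset H$ has size in $(m_0,n^{\varepsilon/(3d)}]$.

For $2\le m\le m_0$ the expectation is $O(n^{(d+3)/2-\varepsilon}p)=O(n^{d-\varepsilon}p)$. So w.h.p. at most $n^{d-\varepsilon/2}p$ hyperedges lie in minimal trades of size at most $m_0$ with $T^-\subset H$.

We claim that every reachable twin differs from $H$ by a disjoint union of such trades. Assume this for $H'$, and make a move of size $s\le n^{\varepsilon/(4d)}$. It touches at most $2s$ of the trades. Apart from the untouched ones, the new difference from $H$ has size at most $(2m_0+1)s\le n^{\varepsilon/(3d)}$. Its minimal parts therefore have size at most $m_0$. This proves the claim and (b).

**(c)** Condition on $|H|=M=(1+o(1))p\binom nd$. There are at least $(2p)^{-M}$ hypergraphs of this size, and at most $(3+3n^2/M)^{DM}$ possible matrices. Since
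$$\frac{d(d-1)}{d+1}=\frac{D(d-2)}{D-1},$$
the ratio of these numbers is $n^{\Omega(M)}$. So w.h.p. the fibre has size $n^{\Omega(M)}$. By (b), only $n^{o(M)}$ twins are reachable. ∎

### 5.3 Proof of Theorem 3.3

Put $\delta=\varepsilon/100$ and $g=\lceil n^\delta\rceil$, taking $\varepsilon=1$ when $d=3$. With $c$ small, we have $\mu\ge g^{32}$ in all cases. For $d\ge4$ we have $\mu=\Omega(n^{1+\varepsilon})$. In this subsection $u,v$ denote pairs, unless used as hubs or vertex counts.

#### 5.3.1 Sampling under a Gaussian constraint

Let $X_1,\dots,X_T$, with $T\le2n^d$, be independent centred vectors in $\mathbb R^{\mathcal P}$ satisfying $\|X_t\|_1\le g$. Each $X_t$ is an efficiently computable function of a discrete seed $\omega_t$ that can be sampled in polynomial time. Given a positive definite $C_0$, put
$$K_t=\Big(C_0+\sum_{s\le t}\operatorname{Cov}X_s\Big)^{-1}.$$
Suppose the steps split into $O(\log n)$ intervals, called *epochs*, with nondecreasing scales $\sigma\ge g^{13}$. Suppose each epoch has a symmetric matrix $\bar K$ such that, entrywise for $t$ in the epoch,
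$$|K_{t-1}|,|K_t|\le\bar K,\qquad\|\bar K\|_\infty=O(\sigma^{-2}),\qquad\max_v\sum_{t\in\text{epoch}}\mathbb E|X_t(v)|=O(\sigma^2).\tag{5.5}$$
Let $\sigma_*$ be the last scale.

Given $x_T$ and the seeds, set $x_{t-1}=x_t-X_t$ and $\xi_t=K_tx_t$. Call the outcome *regular* if $\|\xi_t\|_\infty\le g^2/\sigma$ for all $t\ge1$, where $\sigma$ is the scale of step $t$.

**Lemma 5.3.** There are positive functions $h_t$, with $h_0(x)=\exp(-x^\top K_0x/2)$, and a polynomial-time sampler with the following properties whenever $\|K_Tx_T\|_\infty\le g/\sigma_*$.

(a) Its outcome is regular except with negligible probability.

(b) Each regular outcome $\omega$ has probability $(1+O(n^{-3d}))\,\mathbb P(\omega)\,h_0(x_0)/h_T(x_T)$.

(c) At $x_T$, the first and second derivatives of $\log h_T$ along vectors of bounded $\ell^1$ norm are $O(g/\sigma_*)$ and $O(\sigma_*^{-2})$.

*Proof.* We construct
$$h_t(x)=\exp\big(-\tfrac12x^\top K_tx+F_t(K_tx)\big),$$
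where $F_0=0$ and $F_t$ is a polynomial of degree at most $J=\lceil5d/\delta\rceil$.

Fix a step, and write $X=X_t$, $\Sigma=\operatorname{Cov}X$, $K=K_{t-1}$ and $F=F_{t-1}$. Put $\xi=K_tx$ and $Y=X-\Sigma\xi$. Then $K(x-X)=\xi-KY$, and expanding the square gives
$$\mathbb E\,h_{t-1}(x-X)=\exp\big(-\tfrac12x^\top K_tx+F(\xi)\big)\,\mathbb E\,e^{a+b},$$
where
$$a=\xi\cdot X-\tfrac12\xi^\top\Sigma\xi,\qquad b=-\tfrac12Y^\top KY+F(\xi-KY)-F(\xi).$$
Let $P_t$ be the degree-$J$ Taylor polynomial at zero of $\log\mathbb Ee^{a+b}$, and put $F_t=F+P_t$.

*Norm estimates.* Let $R=g^3/\sigma$. For a power series in $\xi$, use the submultiplicative norm
$$\Big|\sum c_\nu\xi^\nu\Big|=\sum|c_\nu|R^{|\nu|}.$$
A polynomial $P$ of degree at most $J$ satisfies $\sum_u|\partial_uP|\le J|P|/R$. Shifting each of its arguments by a series of norm at most $R$ multiplies its norm by at most $2^J$.

Let $\bar F$ be the sum of the $P_s$ constructed so far, with all coefficients replaced by their absolute values. We prove inductively that
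$$\max_v|\partial_v\bar F|\le g^9.\tag{5.6}$$

Put $w_v=\mathbb E|X(v)|$. We have $\sum_v|Y_v|\le2g$, $\mathbb E|Y_v|\le2w_v$ and $\sum_u|\partial_vY_u|\le gw_v$. Also
$$|a|=O(g^4/\sigma),\qquad|b|=O(g^{10}/\sigma^2).$$
Write $\mathbb Ee^{a+b}=1+\Theta_1+\Theta_2+\Theta_3$, where
$$\Theta_1=\mathbb Ee^a-1,\qquad\Theta_2=-\nabla F^\top K\nabla\Theta_1,\qquad\Theta_3=\mathbb E[e^aZ],$$
and $Z=e^b-1+\nabla F^\top KY$. This uses $\nabla a=Y$. Define
$$M_v=\sum_u|\partial_u\partial_vF|\,(\bar Kw)_u.$$

Since $\mathbb EX=0$ and $\mathbb EXX^\top=\Sigma$, the terms of degree zero and one in $\mathbb E[Y_ve^a]$ cancel. Hence
$$|\partial_v\Theta_1|=O(g^8w_v/\sigma^2).\tag{5.7}$$
The same estimate holds at radius $2R$, so $\sum_u|\partial_u\partial_v\Theta_1|=O(g^5w_v/\sigma)$. The product rule gives
$$|\partial_v\Theta_2|=O\big(g^8M_v/\sigma^2+g^{14}w_v/\sigma^3\big).$$

The term linear in $Y$ cancels in $Z$, so Taylor's formula gives $|Z|=O(g^2/\sigma^2)$. Differentiating $Z$ through $Y$ contributes $O(g^2w_v/\sigma^2)$. Differentiating it with $Y$ fixed gives
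$$(e^b-1)\big[\partial_vF(\xi-KY)-\partial_vF(\xi)\big]+\big[\partial_vF(\xi-KY)-\partial_vF(\xi)+\nabla\partial_vF^\top KY\big].$$
The expected norm of this expression is $O(M_v)$ times an upper bound for $|b|+\max_u|(KY)_u|/R$. That quantity is $O(g^{-2}\sigma^{-1})$.

Each $\Theta_i$ has norm $o(1)$, so we may take the logarithm. Using $\sigma\ge g^{13}$, we obtain
$$|\partial_vP_t|=O\big(g^8w_v/\sigma^2+M_v/(g^2\sigma)\big).$$
By (5.5) and (5.6), the sum of $M_v$ over the steps of the epoch so far is $O(g^9/R)=O(g^6\sigma)$. An epoch therefore adds $O(g^8)$ to the left side of (5.6). The radius never increases and there are $O(\log n)$ epochs, so the induction closes. Part (c) follows from (5.6).

The series $\log\mathbb Ee^{a+b}$ has norm at most one. For $\|\xi\|_\infty\le R/g$, truncation therefore gives
$$\mathbb E\,h_{t-1}(x-X)=(1+O(g^{-J}))\,h_t(x).\tag{5.8}$$

*The sampler.* For $t=T,\dots,1$, draw $\omega_t$ with probability proportional to $\mathbb P(\omega_t)h_{t-1}(x_t-X_t)$. Stop if regularity fails. The weight is proportional to $e^{a+b}=1+o(1)$, so rejection sampling is efficient. Multiplying (5.8) over the steps proves (b).

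Under this rule, $\xi_{t-1}=\xi_t-KY$. By (5.7) and the bound on $b$, the conditional mean of $Y_v$ is $O(g^{10}w_v/\sigma^2)$. Within an epoch, each coordinate of $\xi$ thus has total drift $O(g^{10}/\sigma^2)$, increments $O(g/\sigma^2)$, and total conditional variance $O(g/\sigma^2)$. Freedman's inequality bounds its displacement by $g/\sigma$, except with probability $e^{-\Omega(g)}$. The sampler visits the epochs in order of decreasing scale, so summing over epochs proves (a).

Finally, only $n^{O(J)}$ coefficients are needed. They, and the means and covariances, are computed from expectations of efficiently computable, polynomially bounded functions of one seed. Sampling estimates these to any inverse polynomial accuracy. Each step uses the previously computed $F$, so the errors merely add to those in (5.6) and (5.8). ∎

#### 5.3.2 A sparse generating family

Put $\Delta=g^{26}$ and $\tau=\log n$. Let $D_\tau$ be the law on $\mathbb Z$ proportional to $e^{-z^2/(2\tau^2)}$.

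**Lemma 5.4.** In polynomial time one can construct a list $\mathcal D$ of $d$-sets for which the following hold w.h.p.

(a) Every pair lies in $O(\Delta)$ members, and $\big\|\sum_{e\in\mathcal D}b_eb_e^\top-\Delta Q\big\|\le\Delta/g^2$.

(b) Let the $z_e$ be independent with law $D_\tau$. Put $Z=\sum_{e\in\mathcal D}z_eb_e$ and $C_0=\tau^2\sum_{e\in\mathcal D}b_eb_e^\top$. There is a constant $\kappa=\kappa(\mathcal D)$ such that $\mathbb P(Z=x)=\kappa h_0(x)$ for all $x\in\Lambda$, up to negligible relative error. Given $Z$, the vector $z$ can be sampled in polynomial time with negligible error.

*Proof.* Put $\pi(j)=\lceil j/g\rceil$ and $V_i=[\pi(i)+d]$. For $i>2d$ and $j<i$, choose independently a uniform $(d-2)$-set $S_{ij}\subset V_i\setminus\{j,\pi(j)\}$. Let $\mathcal B$ consist of all the sets
$$\{i,j\}\cup S_{ij},\qquad\{i,\pi(j)\}\cup S_{ij},$$
together with all $d$-subsets of $[2d]$.

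The map $\pi$ has fibres of size at most $g$, and $|V_i|\ge i/g$. Summing over $i,j$ shows that a given pair lies in $O(g^2\log n)$ members in expectation. W.h.p. every pair lies in at most $g^3$ members. Form $\mathcal D$ by adding each $d$-set to $\mathcal B$ independently with probability $\Delta/N$. The Chernoff and matrix Bernstein inequalities give (a).

We next define a linear map $\mathcal R:\Lambda\to\mathbb Z^{\mathcal B}$ that expresses each vector through $\mathcal B$. Clear rows $i=n,\dots,2d+1$ in turn. The sum of row $i$ is divisible by $d-1$, so subtracting a multiple of the vector of $\{i,1\}\cup S_{i1}$ makes this sum zero. The row is then a unique integer combination of the vectors $\mathbf 1_j-\mathbf 1_{\pi(j)}$, $2\le j<i$. Each of these is row $i$ of the difference of two vectors from $\mathcal B$. Subtract the combination. The final remainder lives on $[2d]$, and is expressed linearly using Theorem A.2.

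The tree defined by $\pi$ has depth $O(1)$. Clearing row $i$ therefore multiplies the $\ell^1$ norm by $O(1)$, and it introduces only vertices of $V_i$. If the current vector has bounded norm and lives on $[M]$, then boundedly many nontrivial clearings move it into $[\max\{\pi(M)+d,2d\}]$. This is repeated $O(1)$ times, so $\|\mathcal Rb_e\|_1=O(1)$.

The lattice $\{z\in\mathbb Z^{\mathcal D}:\sum z_eb_e=0\}$ is generated by the vectors $\mathbf 1_e-\mathcal Rb_e$, $e\in\mathcal D$, which have bounded norm. The solutions of $Z=x$ form its coset through $\mathcal Rx$. The squared distance from the origin to the affine span of this coset is $\tau^2x^\top C_0^{-1}x$. Theorem A.3 now gives (b). ∎

Fix such a list $\mathcal D$, and call its members *roots*.

#### 5.3.3 Gadgets and the planted model

Let $e=\{u_1,\dots,u_d\}$. Take new vertices $w_1,\dots,w_d$, and put $e_i=\{w_1,\dots,w_i,u_{i+1},\dots,u_d\}$, so that $e_0=e$.

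For each $i\in[d]$, take a copy of the trade in Section 5.2 with hubs $u_i,w_i$, with $L_o=e_{i-1}\cap e_i$, and with new inner vertices. Delete the hyperedge belonging to $o$ from both sides. Let $G^0$ be the union of the minus sides. Let $G^1$ be the union of the plus sides together with $e_d$. Telescoping gives
$$A(G^1)-A(G^0)=b_e.\tag{5.9}$$
The gadget has $M=|G^0|+|G^1|=O(1)$ hyperedges, each containing at most two vertices of $e$.

A *cell* rooted at $e\in\mathcal D$ is a copy of this gadget whose other vertices are placed by a uniformly random injection into $[n]\setminus e$. Each cell has a random state, a subset of its $M$ $d$-sets.

- For $d\ge4$, the state is $G^0$ with probability $p$, is $G^1$ with probability $p$, and is empty otherwise. Put $\rho=p$.
- For $d=3$, its $d$-sets are present independently with probability $p$. Put $\rho=p^M$, and choose $c$ so that $\rho\ge g^{-1/4}$.

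In both cases each $d$-set is present with probability $p$. The state can be generated by declaring the cell *active* with probability $2\rho$, in which case a fair bit chooses between $G^0$ and $G^1$.

Give every root $\lceil g^{1/2}/\rho\rceil$ independent cells, and order all the cells. Their positions form the *layout* $\mathcal L$. Define a random hypergraph $\tilde H$ by letting each $d$-set take its value from the last cell containing it. The $d$-sets in no cell are *free*, and are present independently with probability $p$.

**Proposition 5.5.** Apart from a set of layouts of negligible probability, the following hold.

(a) Given $\mathcal L$ and $A(\tilde H)$, one can sample $\tilde H$ from its conditional law in polynomial time, with expected total variation error $O(n^{-3d})$.

(b) Given $\mathcal L$, the law of $A(\tilde H)$, after a translation, is within $\ell^1$ distance $O(n^{-3d})$ of $\kappa h_T(x)\mathbf 1\{\|K_Tx\|_\infty\le g/\sigma_*\}$ on a translate of $\Lambda$. Here $h_T$ is as in Lemma 5.3 and $\sigma_*^2\asymp\mu$. All but negligible mass lies in $\|K_Tx\|_\infty\le g/(2\sigma_*)$.

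Both statements persist if $O(1)$ cells and $O(1)$ free $d$-sets are omitted.

*Proof.* All exceptional events below have negligible probability.

By Lemma 5.4(a) and Chernoff's inequality, each pair lies in at most $g^{27}/\rho\le N/g^2$ $d$-sets of cells. Expose the cells in reverse order. Each one meets a later cell with conditional probability $o(1)$. Thus at least three quarters of the cells at every root are *intact*, meaning that they meet no later cell. At least $g^{1/2}$ of these are active.

*Extracting Gaussian coefficients.* At each root, divide the active intact cells into groups of size $k=2\lceil\log^4n\rceil$, leaving any remainder aside. For $|z|\le\log^2n$,
$$\mathbb P\big(\mathrm{Bin}(k,\tfrac12)=k/2+z\big)=\Omega(k^{-1/2}).$$
So the bits of a group can be generated from a mixture with the following component, of weight $\Omega(k^{-1/2})$. Draw $z$ from $D_\tau$ restricted to $|z|\le\log^2n$, and set a uniformly chosen $k/2+z$ of the bits to one.

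Some group uses this component. Let $z_e$ belong to the first such group. Let the seed of the root record everything about its cells except the bits of that group. By (5.9), these cells contribute
$$X'_e+z_eb_e$$
to the matrix, where $X'_e\ge0$ depends only on the seed and $z_e$ is independent of it.

After changing the law by a negligible amount, we may assume that $z_e\sim D_\tau$ and $\|X'_e\|_1\le g/2$. The bound on the number of cell $d$-sets through a pair gives $\sum_e\mathbb EX'_e(v)\le g^{28}$.

*Checking (5.5).* Give the $d$-sets independent uniform times in $[0,1]$. Let $X_1,X_2,\dots$ be the centred contributions of the free $d$-sets in order of time, followed by the centred vectors $X'_e$. Put
$$\sigma_\lambda^2=\tau^2\Delta+\lambda p(1-p)N.$$
By Lemma 5.4(a) and matrix Bernstein, at every time $\lambda$ we have
$$K_t^{-1}=\sigma_\lambda^2(Q+E),\qquad\|E\|\le1/g.$$
Omitting the cell $d$-sets changes $E$ by only $O(g^{-2})$. The vectors $X'_e$ add a covariance with row sums $O(g^{29})$, so the same formula holds during their steps, with $\lambda=1$.

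Start a new epoch whenever $\sigma_\lambda^2$ doubles. Chernoff's inequality gives the last condition in (5.5). Within an epoch, $|E|$ is bounded entrywise by
$$Q+O(\sigma^{-2})\Big(C_0+\sum_s\mathbb E|X_s||X_s|^\top\Big),$$
where the sum runs to the end of the epoch. This matrix has bounded row sums. Expand
$$(Q+E)^{-1}=\sum_{j\ge0}Q^{-1}(-EQ^{-1})^j.$$
The terms with $j>4/\delta$ have total spectral norm at most $n^{-2}$, and so contribute entries of at most that size. By Lemma A.4, the remaining terms have a common majorant with bounded row sums. This gives $\bar K$.

*Sampling.* In the model, $x_0=Z$, and $x_T$ is a known translate of $A(\tilde H)$. Bernstein's inequality and the sub-Gaussian tails of $D_\tau$ give $\|x_t\|_\infty\le g^{3/4}\sigma$ for all $t$. Hence the true outcome is regular, and $\|K_Tx_T\|_\infty\le g/(2\sigma_*)$.

By Lemma 5.4(b), the joint probability of $(x_T,\omega)$ is $\kappa\mathbb P(\omega)h_0(x_0)$, up to negligible error. On regular outcomes, Lemma 5.3(b) identifies this with $\kappa h_T(x_T)$ times the sampler's probability, up to a factor $1+O(n^{-3d})$. Summing over $\omega$ proves (b), and shows that the seeds are sampled correctly.

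Finally, sample $z$ given $Z=x_0$ by Lemma 5.4(b), and fill in the remaining bits. This proves (a). None of the estimates is affected by $O(1)$ omissions. ∎

#### 5.3.4 The planting is invisible

For $d=3$, the hypergraph $\tilde H$ has law $\mathrm{ER}(n,d,p)$ for every layout. In this subsection $d\ge4$.

**Lemma 5.6.** After averaging over the layout, $\tilde H$ is within total variation distance $o(1)$ of $\mathrm{ER}(n,d,p)$.

*Proof.* Let $P=\mathrm{ER}(n,d,p)$. Let $\mathcal K_j$ be the Markov kernel that places cell $j$ and overwrites its $d$-sets. Put $\nu_0=P$ and $\nu_j=\mathcal K_j\nu_{j-1}$. Write $d(\mathcal K_jP)/dP=1+\phi_j$. Data processing and $\log(1+x)\le x$ give
$$\mathrm{KL}(\nu_j\|P)\le\mathrm{KL}(\nu_{j-1}\|P)+\mathbb E_{\nu_j}\phi_j.\tag{5.10}$$

For a family $S$ of $d$-sets, let $y_S=\prod_{e\in S}(H_e-p)$. Then
$$\phi_j=\sum_{S\ne\emptyset}\frac{\mathbb E_{\mathcal K_jP}\,y_S}{(p(1-p))^{|S|}}\,y_S.$$
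Given the position of cell $j$, the mean of $y_S$ under $\mathcal K_jP$ vanishes unless $S$ lies in the cell and $|S|\ge2$. If $S$ has $s_0$ members on one side and $s_1\le s_0$ on the other, this mean has absolute value at most $3p^{1+s_1}$.

Let $w(S)$ be the sum over $j$ of the expectation of this absolute value. Put
$$W=\sum_S\frac{w(S)^2}{(p(1-p))^{|S|}}.$$
Partition $S$ according to the last cell containing each member. Since the positions are independent,
$$|\mathbb E_{\nu_j}y_S|\le\sum_{\{S_i\}}\prod_iw(S_i),$$
where the sum is over partitions of $S$. Only $|S|\le M$ occurs in $\phi_j$. Summing (5.10) and applying Cauchy–Schwarz bounds the final divergence by $O(W)$ whenever $W\le1$. It remains to prove $W\to0$.

Fix a subfamily $U$ of the gadget with $|U|\ge2$ and side sizes $s_0\ge s_1$. Suppose it covers $v$ vertices, of which $r$ are in the root. Put $v'=v-\max(2,r)$.

There are $O(n^2g^{27}/p)$ cells. Any $r$ given vertices lie in $O(\Delta n^{(2-r)^+})$ roots. Hence the expected number of cells mapping $U$ to a given $S$ is $O(g^{27}n^{-v'}/p)$. The contribution of $U$ to $W$ is therefore
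$$O\big(g^{54}n^{2-v'}p^{-(s_0-s_1)}\big).\tag{5.11}$$

Let $s\ge s_0$ be the number of distinct nodes, among the $d$ copies of $\Gamma$, that index members of $U$. Count $e_d$ as a node. Our assumptions give $p\ge n^{-\alpha}$, where $\alpha=\min\{(d-1)/2,d-3\}-\varepsilon$.

- If $s=1$, then $s_0=s_1=1$ and $v'=d-1\ge3$.
- Suppose $s\ge2$ and $s+1$ is less than the girth. By Observation 5.2, $U$ covers at least $(d-2)s$ vertices outside the root. It covers at least $(d-2)s+2$ vertices in total: use $e_d$ if it is present, and otherwise a hub and the forest count in one copy. Thus $v'-\alpha s\ge(1+\varepsilon)s\ge2+2\varepsilon$.
- For larger $s$, Observation 5.2 gives $v'\ge(d-1)s/2-d^2$. Hence $v'-\alpha s\ge\varepsilon s-d^2\ge3$.

In each case (5.11) tends to zero. Pinsker's inequality completes the proof. ∎

**Lemma 5.7.** The joint law of $(\mathcal L,A(\tilde H))$ is within total variation distance $o(1)$ of the product of its marginals.

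*Proof.* Let $P_{\mathcal L}$ be the conditional law of the matrix. Resample the position of one cell to obtain $\mathcal L'$. This affects only $O(1)$ cells and free $d$-sets.

The two conditional laws are therefore convolutions of a common law with the laws of two bounded vectors $B,B'$. These vectors have the same mean, since every $d$-set has marginal $p$. Each is nonzero with probability $O(p)$.

Apply Proposition 5.5(b) to the common law. By Lemma 5.3(c),
$$\frac{\mathbb E\,h_T(x-B)}{h_T(x)}=1-\mathbb EB\cdot\nabla\log h_T(x)+O(pg^2/\mu)$$
on a region carrying all but negligible mass. The same formula holds for $B'$, with the same linear term. Consequently
$$\mathbb E\big\|\sqrt{P_{\mathcal L}}-\sqrt{P_{\mathcal L'}}\big\|_2^2=O\big(p^2g^4/\mu^2+n^{-3d}\big).$$
Summing over the $O(n^2g^{27}/p)\le n^d$ cells, the Efron–Stein inequality gives
$$\sum_a\operatorname{Var}\sqrt{P_{\mathcal L}(a)}=O\big(n^2g^{31}p/\mu^2+n^{-2d}\big)=o(1).$$
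So the conditional laws for two independent layouts are at expected Hellinger distance $o(1)$. The lemma follows by convexity of total variation. ∎

#### 5.3.5 Conclusion of the proof

**Algorithm 1.** *Input:* $p$ and a matrix $a$.

1. Draw the roots $\mathcal D$ and the layout $\mathcal L$, independently of $a$.
2. Run the sampler of Proposition 5.5(a) on $(\mathcal L,a)$.
3. Return the result if its adjacency matrix is $a$. Otherwise report failure.

Let $H\sim\mathrm{ER}(n,d,p)$ be independent of $\mathcal L$. By Lemmas 5.6 and 5.7, or trivially when $d=3$, the laws of $(\mathcal L,A(H))$ and $(\mathcal L,A(\tilde H))$ differ by $o(1)$. By Proposition 5.5(a), the pair formed by $A(H)$ and the output is then within $o(1)$ of $(A(\tilde H),\tilde H)$. By Lemma 5.6 again, it is within $o(1)$ of $(A(H),H)$. Since $H$ is uniform on its fibre given $A(H)$, Theorem 3.3 follows. ∎

## References

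[1] S. Agrawal, C. Gentry, S. Halevi and A. Sahai. Discrete Gaussian leftover hash lemma over infinite domains. ASIACRYPT, 2013.

[2] K. Alaluusua and B. R. Vinay Kumar. Planted clique detection and recovery from the hypergraph adjacency matrix. arXiv:2604.08691, 2026.

[3] R. Bauerschmidt, T. Bodineau and B. Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. *Probab. Surv.*, 2024.

[4] M. Bayati, J. H. Kim and A. Saberi. A sequential algorithm for generating random graphs. *Algorithmica*, 2010.

[5] M. Brennan, G. Bresler and D. Nagaraj. Phase transitions for detecting latent geometry in random graphs. *Probab. Theory Related Fields*, 2020.

[6] G. Bresler, C. Guo and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. COLT, 2024.

[7] G. Bresler, C. Guo, Y. Polyanskiy and A. Yao. Partial and exact recovery of a random hypergraph from its graph projection. arXiv:2502.14988, 2025.

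[8] N. J. Cavenagh. The theory and application of Latin bitrades: a survey. *Math. Slovaca*, 2008.

[9] M. Delcourt, T. Kelly and L. Postle. Clique decompositions in random graphs via refined absorption. Preprint, 2024.

[10] P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.

[11] C. Gentry, C. Peikert and V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. STOC, 2008.

[12] J. E. Graver and W. B. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A*, 1973.

[13] R. L. Hemminger. On Whitney's line graph theorem. *Amer. Math. Monthly*, 1972.

[14] I. Holyer. The NP-completeness of some edge-partition problems. *SIAM J. Comput.*, 1981.

[15] P. Keevash. The existence of designs. ar
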